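\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Identification of Discrete Games with Costly Information Acquisition when Priors and Information Costs Are Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Jeong (2025) identifies the payoffs of a two-player binary game with rationally inattentive players, taking the prior as known and setting the unit cost of information to one. This paper treats both as unknown. In Jeong's model, payoffs remain identified up to scale if one adds to the two-point exclusion condition that, at one value of a player's own covariates, her choice probabilities have an interior accumulation point. The cost is never point identified in that model. I characterize the identified set exactly and derive a formula that gives sharp bounds on the information acquired and on its total cost. I then allow correlated shocks and learning about the rival's shock. With local variation in shifters of the base payoffs, thin right tails, and a bound on the strategic effects, at most three structures fit the data up to scale. Payoffs, prior and costs are point identified up to scale if the shocks are known to be independent. They are point identified among all joint priors under a moment inequality that every correlated normal prior satisfies.
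\end{abstract}

\section{Introduction}

A firm that considers entering a market must also decide how carefully to study it. Jeong (2025) builds this decision into an econometric discrete game by charging each player for the mutual information between her signal and her payoff shock. The main identification result, Proposition 4 of that paper, recovers nonparametric payoffs from exclusion restrictions. It requires the econometrician to know the distribution of the shock in units of the information cost. That distribution governs how much players learn, so it is important to know what the data reveal without it.

This paper first answers the question in Jeong's model, where shocks are independent and each player learns only about her own. Payoffs are identified up to scale with no knowledge of the prior or the cost. The one additional requirement is that, at a single value of a player's own covariates, her choice probabilities accumulate in $(0,1)$ as the rival's covariates vary. The identified set for the unit cost is an interval starting at zero, with exactly one prior for each cost (Proposition \ref{p:own}). With finitely many covariate values and interior probabilities, only ordinal restrictions on payoffs remain (Proposition \ref{p:finite}).

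Next, I express the information acquired as a single integral of the identified inverse choice probability function. Along the identified set, information falls and expenditure on information rises with the unit cost. This gives sharp bounds on both (Proposition \ref{p:info}).

Finally, I show that strategic interaction can identify the cost. A player's payoff depends on her rival's action, so she has a reason to learn about the rival's shock. Suppose that she may do so, that shifters of the base payoffs vary locally, that right tails are thin, and that strategic effects satisfy a uniqueness bound. Then at most three structures fit the data up to scale, whatever the dependence between the shocks. At most one has independent shocks, and there is only one in total under an explicit moment inequality (Proposition \ref{p:joint}). No cost shifter, observed state or large support is used.

This paper contributes to the literature on identifying rational inattention models. The closest work is Wang (2026), who identifies an unknown prior and cost in a single-agent model. Wang uses a linear payoff shifter together with a cost shifter that drives the cost arbitrarily close to zero. The analyticity, mean and deconvolution facts in Lemma \ref{l:br}(b) appear there in an equivalent form. Kristensen and Zhu (2026) study single-agent models in which observed variables shift the known payoff, the uncertain payoff and the cost. Here nothing observed shifts either of the last two.

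The paper also draws on work on private information games with unknown shock distributions (Lewbel and Tang, 2015; Liu, Vuong and Xu, 2017; Xie, 2022). I take from it the idea that the rival's choice probability traces out a quantile function. Recovering utility indices from symmetric cross-derivatives follows Allen and Rehbeck (2019). Games with conditionally independent signals about the whole state are studied theoretically by Yang (2015) and Denti (2023). The equivalent priors of Lemma \ref{l:orbit} are the free multiplicative convolution powers of Belinschi and Bercovici (2005), and the mean identity in Lemma \ref{l:br} is known in that field from Haagerup and M\"oller (2013).

Section \ref{s:model} presents the model and Section \ref{s:id} the identification results. Section \ref{s:app} discusses Jeong's airline application, and Section \ref{s:conc} concludes. The Appendix contains the proofs.

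\textbf{Notation.} Write $\Lambda(t)=e^t/(1+e^t)$, $\ell(p)=\log\{p/(1-p)\}$ and $h(p)=-p\log p-(1-p)\log(1-p)$. The rival of player $i$ is $j$. A tilde marks objects belonging to an alternative structure.

\section{Model}\label{s:model}

\subsection{Payoff Structure}

Players $i=1,2$ simultaneously choose $Y_i\in\{0,1\}$ and receive
\[
Y_i\,\{\pi_i(X,Z_i)+\delta_i(X,Z_i)Y_j+\eps_i\}.
\]
The covariates $(X,Z_1,Z_2)$ are public, and $Z_j$ is excluded from $i$'s payoff. The function $\pi_i$ is the base payoff and $\delta_i$ is the strategic effect. Initially neither player observes $\eps=(\eps_1,\eps_2)$.

\begin{assumption}\label{a:prior}
The shock $\eps$ is independent of the covariates, and its distribution $F$ is the players' prior. Each marginal $F_i$ is nondegenerate with mean zero.
\end{assumption}

Given a finite mean, setting it to zero only fixes the location of $\pi_i$.

\subsection{Costly Information Acquisition}

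As in Jeong (2025), signals can be taken to be recommended actions. A strategy is a measurable function $\sigma_i(\eps)=\Pr(Y_i=1\mid\eps)$, and actions are independent given $\eps$. Player $i$ maximizes
\[
\E[\sigma_i(\pi_i+\delta_i\sigma_j+\eps_i)]-\lambda_i I(\sigma_i),
\qquad I(\sigma)=h(\E\sigma)-\E h(\sigma),
\]
where $I$ is mutual information and $\lambda_i>0$ is its unit cost. I consider two information regimes.
\begin{itemize}
\item \emph{Own-shock learning.} The shocks are independent and $\sigma_i$ depends only on $\eps_i$. This is the model for which Jeong proves identification.
\item \emph{Joint learning.} The shocks may be dependent and $\sigma_i$ may depend on both.
\end{itemize}
A \emph{structure} is $\theta=((\pi_i,\delta_i,\lambda_i)_{i=1,2},F)$. Multiplying $(\pi_i,\delta_i,\lambda_i,\eps_i)$ by a positive, player-specific constant does not affect behavior. The phrases ``rescaling'' and ``up to scale'' refer to this operation.

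\subsection{Strategy and Equilibrium}

An equilibrium is a pair of mutual best responses. Given $(F_i,\lambda_i)$, define
\[
H_i(t)=\E\Lambda\big((t+\eps_i)/\lambda_i\big),\qquad
Q_i(p)=H_i^{-1}(p)-\lambda_i\ell(p),\quad 0<p<1 .
\]
I call $Q_i$ the \emph{link} of $(F_i,\lambda_i)$. Rescaling multiplies it by the same constant as the payoffs. The following lemma collects known facts (Mat\v{e}jka and McKay, 2015; Wang, 2026).

\begin{lemma}\label{l:br}
\begin{enumerate}
\item[(a)] Let $u$ be an integrable function of the state. A strategy with $p=\E\sigma\in(0,1)$ maximizes $\E[\sigma u]-\lambda I(\sigma)$ if and only if $\sigma=\Lambda(\ell(p)+u/\lambda)$ almost surely.
\item[(b)] Under Assumption \ref{a:prior}, $Q_i$ is real analytic and integrable, $Q_i'>0$, and $\int_0^1Q_i=0$. The pair $(Q_i,\lambda_i)$ determines $F_i$. For $u=v+\eps_i$ with $v$ constant, the optimal strategy is unique and has mean $\operatorname{Leb}\{p:Q_i(p)\le v\}$. In particular, this mean equals $p\in(0,1)$ exactly when $v=Q_i(p)$.
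\end{enumerate}
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

Under own-shock learning, an interior equilibrium probability $P_i$ therefore satisfies
\begin{equation}\label{e:inv}
Q_i(P_i)=\pi_i(x,z_i)+\delta_i(x,z_i)P_j .
\end{equation}

\section{Identification}\label{s:id}

\subsection{Data Generating Process and Identification Conditions}

\begin{assumption}\label{a:data}
At every $(x,z_1,z_2)$ in a set $\mathcal S$, the econometrician knows the distribution of $(Y_1,Y_2)$. This distribution is generated by one equilibrium of the true structure $\theta$.
\end{assumption}

Let $P_i(x,z_1,z_2)$ be the observed probability that $Y_i=1$. A structure \emph{fits the data} if it satisfies Assumption \ref{a:prior} and, at each point of $\mathcal S$, one of its equilibria generates the observed distribution. The information regime is held fixed, and payoffs are compared only at covariate values occurring in $\mathcal S$.

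\begin{assumption}\label{a:var}
For each player $i$:
\begin{enumerate}
\item[(a)] for every $(x,z_i)$, there are two values of $z_j$ at which $P_i\in(0,1)$ and at which $P_j$ differs;
\item[(b)] for some $(x^*,z_i^*)$, the set of values taken by $P_i$ as $z_j$ varies has an accumulation point in $(0,1)$.
\end{enumerate}
\end{assumption}

Part (a) is Jeong's condition, with the interiority needed for \eqref{e:inv} made explicit. Part (b) holds if $P_i(x^*,z_i^*,\cdot)$ is continuous and nonconstant on some interval, however short.

\subsection{Identification Result: Own-Shock Learning}

Let $Q$ be the link of some nondegenerate mean-zero prior and some cost $\lambda_0$. Call $\lambda\in(0,\infty)$ \emph{admissible} if $Q$ is also the link of $(F_\lambda,\lambda)$ for a nondegenerate mean-zero prior $F_\lambda$. This prior is unique by Lemma \ref{l:br}. Put
\[
s_\lambda(p)=\exp\{\ell(p)+Q(p)/\lambda\}.
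\]

\begin{lemma}\label{l:orbit}
A cost $\lambda$ is admissible if and only if, for all $n$ and all distinct $p_1,\dots,p_n\in(0,1)$, the matrix
\begin{equation}\label{e:loewner}
\left[\frac{p_a-p_b}{s_\lambda(p_a)-s_\lambda(p_b)}\right]_{a,b\le n},
\end{equation}
with diagonal entries $1/s_\lambda'(p_a)$, is positive semidefinite. The admissible costs form the set $\{\lambda\in(0,\infty):\lambda\le\bar\lambda\}$ for some $\bar\lambda\in[\lambda_0,\infty]$.
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

Write $\bar\lambda_i$ and $F_{i,\lambda}$ for these objects when $Q=Q_i$.

\begin{proposition}\label{p:own}
Consider own-shock learning under Assumptions \ref{a:prior}--\ref{a:var}. A structure $\tilde\theta$ fits the data if and only if, after rescaling,
\[
\tilde\pi_i=\pi_i,\qquad \tilde\delta_i=\delta_i,\qquad
0<\tilde\lambda_i\le\bar\lambda_i,\qquad \tilde F_i=F_{i,\tilde\lambda_i},\qquad i=1,2.
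\]
Thus $(\pi_i,\delta_i,Q_i,\bar\lambda_i)$ is identified up to scale, while $\lambda_i$ is never point identified relative to payoffs. The ``if'' direction does not need Assumption \ref{a:var}.
\end{proposition}
\begin{proof} See the Appendix. \end{proof}

Best-response probabilities depend only on the links. The proposition therefore also identifies the set of equilibrium choice probabilities after any given change in payoffs.

\begin{example}[Logit link]
Let $Q=\gamma\ell$ with $\gamma>0$. The inverse of $s_\lambda$ is $s^a/(1+s^a)$ with $a=\lambda/(\lambda+\gamma)$. This is a complete Bernstein function, so the proof of Lemma \ref{l:orbit} gives $\bar\lambda=\infty$. The private information logit game is thus consistent with every information cost. The priors are of the type used by Brown and Jeon (2024). \hfill$\square$
\end{example}

\begin{example}[Free convolution and the Laplace prior]
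Let $\mu$ be the law of $e^{\eps_i/\lambda_i}$. Its $S$-transform, evaluated at $-p$, is $e^{Q_i(p)/\lambda_i}$. For $\lambda<\lambda_i$, the law of $e^{\eps_i/\lambda}$ under $F_{i,\lambda}$ is therefore the free multiplicative power $\mu^{\boxtimes\lambda_i/\lambda}$. Belinschi and Bercovici (2005) show that a power of order greater than one has atoms only if the original measure does. They also show that its nonatomic part has a density, which is analytic where it is positive.

Two consequences follow. If $F_i$ has a density, so does every $F_{i,\lambda}$ with $\lambda<\lambda_i$, and requiring a density does not restore identification. If $F_i$ is Laplace, the kink in its density prevents $\mu$ from being such a power, so $\bar\lambda_i=\lambda_i$. \hfill$\square$
\end{example}

The next result shows that Assumption \ref{a:var}(b) cannot be replaced by any finite amount of variation.

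\begin{proposition}\label{p:finite}
Consider own-shock learning under Assumptions \ref{a:prior} and \ref{a:data}. Suppose that $\mathcal S$ is finite and $P_i$ is always interior. Then $(\tilde\pi_i,\tilde\delta_i)$ belongs to a structure that fits the data if and only if $\tilde\pi_i+\tilde\delta_iP_j$ is a strictly increasing function of $P_i$ on $\mathcal S$.
\end{proposition}
\begin{proof} See the Appendix. \end{proof}

\subsection{Identification Result: Information Acquisition}

Fix the scale of player $i$'s payoffs and an observed probability $p=P_i\in(0,1)$. Let $I_i(p;\lambda)$ be the information she acquires under $(F_{i,\lambda},\lambda)$. It can be computed without recovering the prior.

\begin{proposition}\label{p:info}
Under the conditions of Proposition \ref{p:own}, every admissible $\lambda$ satisfies
\begin{equation}\label{e:info}
I_i(p;\lambda)=h(p)+\int_0^1\log\Big(1-e^{-|\ell(p)-\ell(u)|-|Q_i(p)-Q_i(u)|/\lambda}\Big)\,du .
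\end{equation}
Information $I_i(p;\lambda)$ is strictly decreasing in $\lambda$. Expenditure $\lambda I_i(p;\lambda)$ is strictly increasing in $\lambda$ and is less than
\[
B_i(p)=\int_0^1\frac{Q_i(p)-Q_i(u)}{p-u}\,\big(\min\{p,u\}-pu\big)\,du<\infty .
\]
The sharp identified sets are as follows.
\[
\begin{array}{l|cc}
&\text{information}&\text{expenditure}\\ \hline
\bar\lambda_i<\infty&[\,I_i(p;\bar\lambda_i),\ h(p)\,)&(\,0,\ \bar\lambda_iI_i(p;\bar\lambda_i)\,]\\
\bar\lambda_i=\infty&(\,0,\ h(p)\,)&(\,0,\ B_i(p)\,)
\end{array}
\]
\end{proposition}
\begin{proof} See the Appendix. \end{proof}

The data thus bound expenditure on information even when they place no bound on its unit cost.

\subsection{Identification Result: Joint Learning}

Now let $Z_i$ be a scalar shifter of the base payoff, such as a component of fixed costs. Absorb all other covariates into $X$, fix its value, and suppress it.

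\begin{assumption}\label{a:reg}
The strategic effects are nonzero, do not depend on $(z_1,z_2)$, and satisfy $\delta_1\delta_2<16\lambda_1\lambda_2$.
\end{assumption}

This assumption is also imposed on alternative structures. By Lemma \ref{l:br}(a), play in each state of an interior equilibrium is a logit quantal response equilibrium (McKelvey and Palfrey, 1995) of a game with shifted payoffs. The inequality makes that statewise equilibrium unique. I do not assume that the choice probabilities $(P_1,P_2)$ are unique.

\begin{assumption}\label{a:local}
\begin{enumerate}
\item[(a)] On some open rectangle of observed $(z_1,z_2)$, the map $P=(P_1,P_2)$ is continuously differentiable with values in $(0,1)^2$. There, $\det DP$, $\partial P_1/\partial z_2$ and $\partial P_2/\partial z_1$ do not vanish.
\item[(b)] For each $i$ and each $z_i$, there is a $z_j$ at which $P\in(0,1)^2$.
\end{enumerate}
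\end{assumption}

This condition concerns only observables. Part (a) holds locally along any regular interior equilibrium branch if the $\pi_i$ are continuously differentiable with nonzero slopes; see Step 1 of the proof.

When the moments exist, define
\[
W_i=\frac{e^{\eps_i/\lambda_i}}{\E e^{\eps_i/\lambda_i}},\qquad
a_i=\frac{\E[W_iW_j^2]-(\E[W_iW_j])^2}{\E[W_iW_j]\,\Var W_j}.
\]

\begin{proposition}\label{p:joint}
Consider joint learning under Assumptions \ref{a:prior}, \ref{a:data}, \ref{a:reg} and \ref{a:local}.
\begin{enumerate}
\item[(i)] Each pair $(\pi_i,\delta_i)$ is identified up to scale.
\end{enumerate}
Suppose also that the true structure has $\E e^{4\eps_i/\lambda_i}<\infty$ for $i=1,2$. This tail condition is not imposed on alternative structures. Then, up to scale:
\begin{enumerate}
\item[(ii)] At most three structures fit the data.
\item[(iii)] At most one of them has independent shocks. Hence payoffs, priors and information costs are all point identified if the shocks are known to be independent.
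\item[(iv)] If the true structure has $(a_1-1)(a_2-1)>0$, it is the only structure that fits the data.
\end{enumerate}
\end{proposition}
\begin{proof} See the Appendix. \end{proof}

The intuition is as follows. Under own-shock learning, the data cannot separate variation in a player's action caused by her shock from variation caused by noise in her signal. Under joint learning, the rival can respond to the first kind of variation but not to the second. The rival's behavior therefore reveals how the two are divided.

\begin{example}[Correlated normal shocks]
For a bivariate normal prior, $\E[W_iW_j^2]=(\E[W_iW_j])^2\,\E W_j^2$. Hence
\[
a_1=a_2=\exp\{\operatorname{Cov}(\eps_1,\eps_2)/(\lambda_1\lambda_2)\}.
\]
Part (iv) applies at every nonzero correlation, including a common shock. The econometrician need not know that the prior is normal. \hfill$\square$
\end{example}

\section{Implications for the Empirical Application}\label{s:app}

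Jeong estimates an airline entry game with own-shock learning, standard normal priors and $\lambda_i=1$. Average information is reported as $0.0363$ for low-cost carriers and $0.0543$ for other airlines. I do not re-estimate the model, but two implications follow from the results above.

First, fixing both the variance and the cost is a testable restriction. For a normal prior, put $\kappa=\Var(\eps_i)/\lambda_i^2$. By \eqref{e:s} in the Appendix and symmetry, the link runs from $-\lambda_i\kappa/2$ to $\lambda_i\kappa/2$ and has slope $\lambda_i(e^\kappa-1)$ at zero. The ratio of this slope to the length of the range is $(e^\kappa-1)/\kappa$, which is free of scale and strictly increasing. Under Assumption \ref{a:var}, $\kappa$ is therefore identified within the normal family.

Second, the ranking of the carriers need not survive without normality. By Propositions \ref{p:own} and \ref{p:info}, lowering the low-cost carriers' unit cost along the identified set raises their average information toward $\E h(P_{LCC})$. It leaves all choice probabilities and the other airlines' information unchanged. An equivalent structure therefore reverses the ranking whenever $\E h(P_{LCC})>0.0543$ in the fitted model.

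\section{Conclusion}\label{s:conc}

Under the stated variation conditions, payoffs in binary games with costly information acquisition are identified up to scale without a known prior or cost. What the data say about the cost depends on what players may learn. Own-shock learning yields an interval of costs and sharp bounds on information. Joint learning, with thin right tails and bounded strategic effects, yields at most three structures, and one under independence or the moment inequality. I have not determined whether two or three structures can actually occur, or whether the tail condition can be removed.

\section*{References}
\begin{description}\small
\item Allen, R. and J. Rehbeck (2019). Identification with additively separable heterogeneity. \emph{Econometrica} 87, 1021--1054.
\item Belinschi, S. T. and H. Bercovici (2005). Partially defined semigroups relative to multiplicative free convolution. \emph{International Mathematics Research Notices} 2005(2), 65--101.
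\item Brown, Z. Y. and J. Jeon (2024). Endogenous information and simplifying insurance choice. \emph{Econometrica} 92, 881--911.
\item Denti, T. (2023). Unrestricted information acquisition. \emph{Theoretical Economics} 18, 1101--1140.
\item Haagerup, U. and S. M\"oller (2013). The law of large numbers for the free multiplicative convolution. In \emph{Operator Algebra and Dynamics}. Springer. arXiv:1211.4457.
\item Jeong, Y. (2025). An empirical framework for discrete games with costly information acquisition. arXiv:2510.19140.
\item Kristensen, D. and R. Zhu (2026). Identification of rational inattention--additive random utility models. arXiv:2611.14752.
\item Lewbel, A. and X. Tang (2015). Identification and estimation of games with incomplete information using excluded regressors. \emph{Journal of Econometrics} 189, 229--244.
\item Liu, N., Q. Vuong and H. Xu (2017). Rationalization and identification of binary games with correlated types. \emph{Journal of Econometrics} 201, 249--268.
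\item Mat\v{e}jka, F. and A. McKay (2015). Rational inattention to discrete choices: A new foundation for the multinomial logit model. \emph{American Economic Review} 105, 272--298.
\item McKelvey, R. D. and T. R. Palfrey (1995). Quantal response equilibria for normal form games. \emph{Games and Economic Behavior} 10, 6--38.
\item Schilling, R. L., R. Song and Z. Vondra\v{c}ek (2012). \emph{Bernstein Functions: Theory and Applications}, 2nd ed. De Gruyter.
\item Wang, H. (2026). Estimating a rational inattention discrete choice model: A semiparametric approach. arXiv:2611.18479.
\item Xie, E. (2022). Nonparametric identification of incomplete information discrete games with non-equilibrium behaviors. Bank of Canada Staff Working Paper 2022-22.
\item Yang, M. (2015). Coordination with flexible information acquisition. \emph{Journal of Economic Theory} 158, 721--738.
\end{description}

\appendix
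\section{Proofs}

\subsection{Proof of Lemma \ref{l:br}}

(a) Let $\mathrm{KL}$ denote relative entropy between Bernoulli laws. Since
\[
\E\,\mathrm{KL}(\sigma\|q)=I(\sigma)+\mathrm{KL}(\E\sigma\|q),
\]
the problem amounts to maximizing $\E[\sigma u-\lambda\mathrm{KL}(\sigma\|q)]$ jointly over $\sigma$ and $q\in[0,1]$. Any maximizer has $q=\E\sigma$. For fixed $q$, the unique pointwise maximizer is $\sigma_q=qe^{u/\lambda}/(1-q+qe^{u/\lambda})$. Its value is $\lambda\Phi(q)$, where $\Phi(q)=\E\log(1-q+qe^{u/\lambda})$. The function $\Phi$ is continuous and concave on $[0,1]$, and
\[
\Phi'(q)=\frac{\E\sigma_q-q}{q(1-q)},\qquad 0<q<1 .
\]
This proves (a).

(b) Drop the index $i$. The function $\Lambda$ is holomorphic and bounded on $|\operatorname{Im}t|<\pi/2$, so $H$ is real analytic. With $S=\Lambda((t+\eps)/\lambda)$ and $p=H(t)$,
\[
0<\lambda H'(t)=\E[S(1-S)]=p(1-p)-\Var S<p(1-p).
\]
Thus $Q$ is analytic and $Q'>0$.

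Let $L$ be standard logistic and independent of $\eps$. Then $H$ is the distribution function of $\lambda L-\eps$, whose quantile function is $Q+\lambda\ell$. Hence $Q$ is integrable and $\int_0^1Q=-\E\eps=0$. The characteristic function of $L$ has no zeros, so $(Q,\lambda)$ determines the law of $\eps$.

Finally, for $u=v+\eps$ we have $\E\sigma_q=H(v+\lambda\ell(q))$. So $\Phi'(q)$ has the sign of $v-Q(q)$, which gives the stated unique maximizer. \qed

\subsection{Proof of Lemma \ref{l:orbit}}

Let $\mathcal C$ be the class of complete Bernstein functions. These are the finite functions on $(0,\infty)$ of the form
\[
f(s)=b_0+b_1s+\int_{(0,\infty)}\frac{sw}{1+sw}\,\mu(dw),\qquad b_0,b_1\ge0,\quad\mu\ge0 .
\]
I use two standard facts (Schilling, Song and Vondra\v{c}ek, 2012, Chapters 6, 7 and 12). First, by Loewner's theorem, a nonnegative $C^1$ function belongs to $\mathcal C$ exactly when all its divided-difference matrices $[(f(s_a)-f(s_b))/(s_a-s_b)]$ are positive semidefinite. Second, $\mathcal C$ is closed under composition, finite pointwise limits, and geometric means $f^ag^{1-a}$ with $0<a<1$.

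The map $s_\lambda$ is an increasing diffeomorphism from $(0,1)$ onto $(0,\infty)$. Let $f_\lambda$ be its inverse. If $\lambda$ is admissible, then $f_\lambda(s)=\E[sW/(1+sW)]$ with $W=e^{\eps/\lambda}$ and $\eps\sim F_\lambda$. Thus $f_\lambda\in\mathcal C$.

Conversely, suppose $f_\lambda\in\mathcal C$. Its limits at $0$ and $\infty$ force $b_0=b_1=0$ and make $\mu$ a probability measure. Let $\eps=\lambda\log W$ with $W\sim\mu$. This prior has link $Q$, and it is nondegenerate because $Q$ is not constant. The quantile function $Q+\lambda\ell$ of $\lambda L-\eps$ is integrable with integral zero, so $\eps$ is integrable with mean zero. Hence $\lambda$ is admissible. Loewner's theorem now gives criterion \eqref{e:loewner}. The entries of that matrix are continuous in $\lambda$, so the admissible set is closed in $(0,\infty)$.

It remains to show that $a\lambda$ is admissible if $\lambda$ is admissible and $0<a<1$. This is the existence theorem of Belinschi and Bercovici (2005), and I include a short proof. The odds function $\varphi=f_\lambda/(1-f_\lambda)$ belongs to $\mathcal C$, since its divided-difference matrices are diagonally congruent to those of $f_\lambda$. Because $\log s_\lambda=a\log s_{a\lambda}+(1-a)\ell$, the function $\omega=s_\lambda\circ f_{a\lambda}$ solves
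\[
\omega(s)=s^a\varphi(\omega(s))^{1-a}.
\]
The map $t\mapsto\log\varphi(e^t)$ sends $\ell(p)+Q(p)/\lambda$ to $\ell(p)$, so it is $1$-Lipschitz. For each $s$, the iteration $\omega_{n+1}(s)=s^a\varphi(\omega_n(s))^{1-a}$ from $\omega_0(s)=s$ is therefore a contraction in $\log\omega_n(s)$, and it converges to $\omega(s)$. Every $\omega_n$ lies in $\mathcal C$. Hence $\omega\in\mathcal C$ and $f_{a\lambda}=f_\lambda\circ\omega\in\mathcal C$. \qed

\subsection{Proof of Proposition \ref{p:own}}

Suppose $\tilde\theta$ fits the data. At $(x^*,z_i^*)$, equation \eqref{e:inv} holds for both structures whenever $P_i$ is interior. Since $P_i$ takes several interior values and $Q_i$ is injective, $\delta_i(x^*,z_i^*)\ne0$. Eliminating $P_j$ gives constants $b,c$ such that $\tilde Q_i=b+cQ_i$ on a set with an accumulation point in $(0,1)$. By analyticity this holds on all of $(0,1)$. Both links are strictly increasing and integrate to zero, so $c>0$ and $b=0$.

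Rescale so that $\tilde Q_i=Q_i$. At any $(x,z_i)$, equation \eqref{e:inv} and Assumption \ref{a:var}(a) give $(\tilde\pi_i-\pi_i)+(\tilde\delta_i-\delta_i)P_j=0$ for two distinct values of $P_j$. The payoffs therefore agree. Lemma \ref{l:orbit} gives the conditions on $(\tilde\lambda_i,\tilde F_i)$.

Conversely, a structure satisfying the stated conditions has the same payoffs and links as $\theta$. By Lemma \ref{l:br}(b) it has the same best-response probabilities, including corner solutions, and so the same equilibrium probabilities. Actions are independent given the covariates, so it fits the data. \qed

\subsection{Proof of Proposition \ref{p:finite}}

Necessity follows from \eqref{e:inv}. For sufficiency, keep player $j$'s primitives. Let $p_1<\dots<p_n$ be the values of $P_i$, and let $v_1<\dots<v_n$ be the corresponding values of $\tilde\pi_i+\tilde\delta_iP_j$. Put $p_0=0$ and $p_{n+1}=1$. Choose
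\[
m_0<v_1<m_1<\dots<v_n<m_n\quad\text{with}\quad\sum_{k=0}^n(p_{k+1}-p_k)m_k=0 .
\]
This is possible because $m_0$ can be lowered and $m_n$ raised freely. Give $-\eps$ mass $p_{k+1}-p_k$ at $m_k$. Then split the last mass equally between two points above $v_n$ that are symmetric about $m_n$.

The resulting $n+2$ positive weights solve a nonsingular linear system: total mass one, mean zero, and $\E\mathbf 1\{v_k+\eps>0\}=p_k$ for $k=1,\dots,n$. Replace each indicator by $\Lambda(\ell(p_k)+(v_k+\eps)/\lambda)$. As $\lambda\downarrow0$, the new coefficient matrix converges to the old one. For small $\lambda$, the new system therefore has a positive solution. This solution is a mean-zero prior whose link satisfies $Q(p_k)=v_k$ for every $k$. \qed

\subsection{Proof of Proposition \ref{p:info}}

Drop the index $i$ and let $\psi(b)=-\log(1-e^{-|b|})$. For $u<q$,
\[
\psi(\ell(q)-\ell(u))=\log\frac{q(1-u)}{q-u}.
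\]
The integral over $u\in(0,q)$ is $-(1-q)\log(1-q)$. By symmetry, the integral over $(q,1)$ is $-q\log q$. Thus, for a standard logistic $L$,
\[
h(\Lambda(x))=\E\psi(x-L)\qquad\text{for every }x\in\R .
\]
The optimal strategy is $\sigma=\Lambda((t+\eps)/\lambda)$ with $t=Q(p)+\lambda\ell(p)$. Take $L$ independent of $\eps$, and recall that $\lambda L-\eps$ has quantile function $Q+\lambda\ell$. Tonelli's theorem gives
\[
\E h(\sigma)=\E\psi\Big(\frac{t-(\lambda L-\eps)}{\lambda}\Big)
=\int_0^1\psi\Big(\ell(p)-\ell(u)+\frac{Q(p)-Q(u)}{\lambda}\Big)du .
\]
The two differences have the same sign, which proves \eqref{e:info}.

Write $a=|Q(p)-Q(u)|$ and $b=|\ell(p)-\ell(u)|$, both positive for $u\ne p$. Then
\[
I(p;\lambda)=\int_0^1\{\psi(b)-\psi(b+a/\lambda)\}\,du .
\]
On $(0,\infty)$, $\psi$ is strictly convex and decreases strictly to zero. Consider the right side for all $\lambda>0$. It is strictly decreasing. By dominated convergence it is continuous, with limits $h(p)$ as $\lambda\downarrow0$ and $0$ as $\lambda\to\infty$.

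By strict convexity, $\lambda\{\psi(b)-\psi(b+a/\lambda)\}$ increases strictly in $\lambda$ from $0$ to
\[
-a\psi'(b)=\frac{a}{e^b-1}=a\,\frac{\min\{p,u\}-pu}{|p-u|}.
\]
So $\lambda I(p;\lambda)$ increases strictly from $0$ to $B(p)$. This limit is finite because $Q$ is integrable and differentiable at $p$. By Proposition \ref{p:own}, the identified sets are the images of the admissible interval under these two continuous monotone functions. \qed

\subsection{Proof of Proposition \ref{p:joint}}

Rescale every structure so that $\lambda_1=\lambda_2=1$. Write $d_i$ for the rescaled strategic effects, so that $d_1d_2<16$. I use Hadamard's theorem in the following form: a proper local diffeomorphism between two convex open subsets of $\R^2$ is a diffeomorphism.

\medskip\noindent\textbf{Step 1: an analytic representation of equilibrium.}
Define $\Gamma:(0,1)^2\to\R^2$ by
\[
\Gamma(q)=(\ell(q_1)-d_1q_2,\ \ell(q_2)-d_2q_1).
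\]
Put $w_i=q_i(1-q_i)\le1/4$ and $\Delta=1-d_1d_2w_1w_2$, which is positive on $[0,1]^2$. The map $\Gamma$ is proper and has Jacobian determinant $\Delta/(w_1w_2)>0$. It therefore has a smooth inverse $\Sigma$, with
\[
D\Sigma=J\circ\Sigma,\qquad
J=\frac1\Delta\begin{pmatrix}w_1&d_1w_1w_2\\ d_2w_1w_2&w_2\end{pmatrix}.
\]

The entries of $J$ are holomorphic and bounded on a complex neighborhood of $[0,1]^2$, of radius $\varrho$ say. For $\phi$ holomorphic there, $\partial_k(\phi\circ\Sigma)=(\sum_lJ_{lk}\partial_l\phi)\circ\Sigma$. Start from a polynomial $\phi$ and apply Cauchy's estimate $n$ times, shrinking the radius by $\varrho/n$ each time. This bounds every derivative of $\phi\circ\Sigma$ of order $n\ge1$ by $(An)^n\le(Ae)^nn!$, uniformly on $\R^2$, for some constant $A$. These bounds pass to expectations. Hence $p(t)=\E\Sigma(t+\eps)$ and $\E[(\Sigma_1\Sigma_2)(t+\eps)]$ are real analytic in $t\in\R^2$.

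Evaluate $w_i$ and $\Delta$ at $\Sigma(t+\eps)$, and let $\nu=\E[w_1w_2/\Delta]>0$. The matrix $Dp$ has off-diagonal entries $d_1\nu$ and $d_2\nu$, and diagonal entries at least $4\nu$. Thus $\det Dp\ge(16-d_1d_2)\nu^2>0$. Moreover,
\begin{equation}\label{e:sandwich}
H_i(t_i-|d_i|)\le p_i(t)\le H_i(t_i+|d_i|),
\end{equation}
so $p:\R^2\to(0,1)^2$ is proper. It therefore has an analytic inverse $t(p)$. Define the analytic functions
\[
g_i(p)=\frac{t_i(p)-\ell(p_i)}{d_i},\qquad C(p)=\E[(\Sigma_1\Sigma_2)(t(p)+\eps)].
\]
Inverting $Dp$ gives
\begin{equation}\label{e:sym}
\partial g_1/\partial p_2=\partial g_2/\partial p_1=-\nu/\det Dp\ne0 .
\end{equation}

By Lemma \ref{l:br}(a), a strategy pair with interior mean $P$ is an equilibrium exactly when $\sigma=\Sigma(t+\eps)$ with $t_i=\ell(P_i)+\pi_i$. So $P$ is an equilibrium probability vector exactly when the first equation below holds for $i=1,2$, and then the second holds as well:
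\begin{equation}\label{e:rep}
g_i(P)=\pi_i/d_i,\qquad \Pr(Y_1=Y_2=1)=C(P).
\end{equation}
Call the equilibrium regular if $\det Dg(P)\ne0$. The remark after Assumption \ref{a:local} follows from \eqref{e:sym} and the inverse function theorem.

\medskip\noindent\textbf{Step 2: boundary values.}
Fix $p_2$ and write $\sigma=\Sigma(t(p)+\eps)$. As $p_1\to0$, \eqref{e:sandwich} shows that $t_1\to-\infty$ while $t_2$ stays bounded. Hence $\sigma_1\to0$ pointwise. Since $p_2=\E\Lambda(t_2+d_2\sigma_1+\eps_2)$, every limit point of $t_2$ equals $H_2^{-1}(p_2)$. Similarly, as $p_1\to1$, we have $\sigma_1\to1$ and $t_2+d_2\to H_2^{-1}(p_2)$. Therefore
\begin{equation}\label{e:edges}
g_2(0+,p_2)=Q_2(p_2)/d_2,\qquad g_2(1-,p_2)=Q_2(p_2)/d_2-1 .
\end{equation}
The same holds with the players exchanged.

\medskip\noindent\textbf{Step 3: proof of (i).}
On the rectangle of Assumption \ref{a:local}, the function $b_i(z_i)=\pi_i(z_i)/d_i=g_i(P(z))$ is $C^1$, and $Dg\,DP=\operatorname{diag}(b_1',b_2')$. The matrix $DP^\top Dg\,DP$ is symmetric by \eqref{e:sym}, so
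\[
b_1'(z_1)\,\frac{\partial P_1}{\partial z_2}=b_2'(z_2)\,\frac{\partial P_2}{\partial z_1}.
\]
If one $b_i'$ vanished at a point, both would. Then $Dg=0$ there, contrary to \eqref{e:sym}.

The same argument applies to any $\tilde\theta$ that fits the data. Thus $\tilde b_1'(z_1)/b_1'(z_1)=\tilde b_2'(z_2)/b_2'(z_2)$ throughout the rectangle, and both ratios equal one constant $\rho$. By \eqref{e:rep}, there are constants $e_i$ such that
\[
\tilde g_i=\rho g_i+e_i,\qquad \tilde C=C
\]
on the image of the rectangle under $P$. That image is open, so by analyticity the identities hold on $(0,1)^2$.

Subtracting the two limits in \eqref{e:edges} gives $\rho=1$. The first limit then gives $\tilde Q_i/\tilde d_i=Q_i/d_i+e_i$, and integration gives $e_i=0$. With $\tau_i=\tilde d_i/d_i$, we conclude that
\begin{equation}\label{e:same}
\tilde g=g,\qquad\tilde C=C,\qquad\tilde Q_i=\tau_iQ_i .
\end{equation}
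Links are strictly increasing, so $\tau_i>0$. By \eqref{e:rep} and Assumption \ref{a:local}(b), $\tilde\pi_i=\tau_i\pi_i$ at every $z_i$. This proves (i).

\medskip\noindent\textbf{Step 4: the pair $(d_1,d_2)$ determines the structure.}
Suppose two structures that fit the data have the same $(d_1,d_2)$. By Step 3 they have the same payoffs, the same $\Sigma$, and the same map $p(t)$. Since $w_1w_2/\Delta=\det J$,
\[
d_1^{-1}\,\partial p_1/\partial t_2=\E[\det D\Sigma(t+\eps)].
\]
This is the density of $\Gamma(U)-\eps$, where $U$ is uniform on $(0,1)^2$ and independent of $\eps$. The vector $\Gamma(U)$ has a finite moment generating function near the origin. Its characteristic function is therefore real analytic on $\R^2$ and nonzero on a dense set. The characteristic functions of the two priors agree on that set, and hence everywhere.

\medskip\noindent\textbf{Step 5: alternative structures inherit the tail condition.}
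Let $W=e^{\eps_i}$ and $f(s)=\E[sW/(1+sW)]$. If $\E W^{n-1}<\infty$, then
\[
f(s)=\sum_{k=1}^{n-1}(-1)^{k-1}s^k\,\E W^k+(-1)^{n-1}s^n\,\E\frac{W^n}{1+sW}.
\]
As $s\downarrow0$, the last term is $o(s^{n-1})$. By monotone convergence it is $O(s^n)$ exactly when $\E W^n<\infty$. Induction shows that $\E W^4<\infty$ if and only if $f(s)$ is a cubic polynomial plus $O(s^4)$, in which case the linear coefficient is positive.

Now $f$ is the inverse of $p\mapsto e^{Q_i(p)}p/(1-p)$. So $\E W^4<\infty$ if and only if $Q_i(p)$ is a quadratic polynomial plus $O(p^3)$ as $p\downarrow0$. By \eqref{e:same}, this property passes to every structure that fits the data. The remaining steps therefore apply to all of them.

\medskip\noindent\textbf{Step 6: five identified coefficients.}
Write $d=d_1$ and $\E_1[\,\cdot\,]=\E[W_1\,\cdot\,]$. Fix $p_2=p$ and let $p_1\to0$. By Step 2, $\sigma_2\to S=\Lambda(H_2^{-1}(p)+\eps_2)$. Also
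\[
e^{-t_1}\sigma_1=e^{\eps_1+d\sigma_2}(1-\sigma_1)\to e^{\eps_1+dS},
\]
with integrable bound $e^{\eps_1+|d|}$. Consequently $g_1\to-d^{-1}\log\E e^{\eps_1}-K(p)$ and $C/p_1\to M(p)$, where
\[
K(p)=\frac1d\log\E_1e^{dS},\qquad M(p)=\frac{\E_1[Se^{dS}]}{\E_1e^{dS}} .
\]
Since $K(0+)=0$, \eqref{e:same} shows that $K$ and $M$ are the same for all structures that fit the data.

Put $y=p/(1-p)$, and write $S=sW_2/(1+sW_2)$ with $s=ye^{Q_2(p)}\E e^{\eps_2}$. Expanding $p=\E S$ gives $y=s-cs^2+O(s^3)$, where $c=\Var W_2>0$. Together with Step 5, this gives a number $r$ such that
\begin{equation}\label{e:s}
Q_2(p)=-\log\E e^{\eps_2}+c(y+ry^2)+O(y^3),\qquad
s=y+cy^2+(rc+c^2/2)y^3+O(y^4).
\end{equation}
By \eqref{e:same}, $\tilde r=r$ and $\tilde c=\tau_2c$.

Let $m,k_2,k_3$ be the first three cumulants of $W_2$ under $\E_1$. They are finite because $\E[W_1W_2^3]<\infty$ by H\"older's inequality. Also $m>0$, and $k_2>0$ because $W_1>0$ and $W_2$ is nondegenerate. By dominated convergence, $\E_1S^4=o(s^3)$, and the first three cumulants of $S$ under $\E_1$ are
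\begin{align*}
\kappa_1&=ms-(k_2+m^2)s^2+(k_3+3mk_2+m^3)s^3+o(s^3),\\
\kappa_2&=k_2s^2-2(k_3+2mk_2)s^3+o(s^3),\\
\kappa_3&=k_3s^3+o(s^3).
\end{align*}
Taylor expansion in the bounded variable $S-\kappa_1$ gives
\[
K=\kappa_1+\tfrac12d\kappa_2+\tfrac16d^2\kappa_3+o(s^3),\qquad
M=\kappa_1+d\kappa_2+\tfrac12d^2\kappa_3+o(s^3).
\]
Set $N=2K-M=\kappa_1-d^2\kappa_3/6+o(s^3)$. Then
\begin{align*}
N/(1-N)&=ms-k_2s^2+\{mk_2+(1-d^2/6)k_3\}s^3+o(s^3),\\
2(M-K)&=dk_2s^2-\{4mdk_2+2d(1-d/3)k_3\}s^3+o(s^3).
\end{align*}
Substituting \eqref{e:s} yields
\[
\frac{N}{1-N}=my+\beta y^2+\xi y^3+o(y^3),\qquad
2(M-K)=\alpha y^2+2(\eta-2m\alpha)y^3+o(y^3),
\]
where
\begin{equation}\label{e:coef}
\begin{aligned}
\alpha&=dk_2\ne0,&\qquad \xi&=m(rc+c^2/2)+(m-2c)k_2+(1-d^2/6)k_3,\\
\beta&=mc-k_2,&\qquad \eta&=\alpha c-d(1-d/3)k_3 .
\end{aligned}
\end{equation}
Hence $m,\alpha,\beta,\xi,\eta$, like $r$, are the same for all structures that fit the data.

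\medskip\noindent\textbf{Step 7: proof of (ii).}
By \eqref{e:coef}, $k_2=\alpha/d$ and $c=(\alpha+\beta d)/(md)$. Eliminating $k_3$ and multiplying by $d$ gives
\[
(1-d/3)\,d^2\{\xi-m(rc+c^2/2)-(m-2c)k_2\}-(1-d^2/6)\,d(\alpha c-\eta)=0 .
\]
Substitute for $k_2$ and $c$. The factor $d^2\{\cdots\}$ becomes a polynomial in $d$ of degree at most two, with constant term $3\alpha^2/(2m)$. The factor $d(\alpha c-\eta)$ becomes affine, with constant term $\alpha^2/m$.

So $d$ is a root of a polynomial of degree at most three, with identified coefficients and constant term $\alpha^2/(2m)\ne0$. There are at most three possible values of $\tilde d_1$. Each determines $\tilde c$, and hence $\tilde d_2=d_2\tilde c/c$. Step 4 completes the proof of (ii).

\medskip\noindent\textbf{Step 8: proof of (iii).}
Take any structure with independent shocks that fits the data. Then $W_2$ has the same law under $\E_1$ as under $\E$. So $m=1$, $k_2=c$ and $\kappa_1=p$. In particular, the coefficient of $y^3$ in $\kappa_1/(1-\kappa_1)=y$ is zero. By the expansions in Step 6, this coefficient is $\xi+d^2k_3/6$. Hence
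\[
\xi=-d^2k_3/6,\qquad k_3=\tfrac32c^2-(1+r)c .
\]
Using $\alpha=dc$, we obtain
\[
\eta=\alpha c-dk_3+\tfrac13d^2k_3=-\tfrac12\alpha c+(1+r)\alpha-2\xi .
\]
Therefore
\[
c=2(1+r)-\frac{4\xi+2\eta}{\alpha},\qquad d_1=\frac{\alpha}{c}.
\]
Any two such structures have the same $c$ and $d_1$. They also have the same $d_2$, since $c/d_2$ is identified. By Step 4 they coincide.

\medskip\noindent\textbf{Step 9: proof of (iv).}
At the true structure, $a_1=k_2/(mc)>0$. An alternative structure has $\tilde c=\tau_2c$ and, because $\alpha$ is identified, $\tilde k_2=k_2/\tau_1$. Equality of $\beta$ gives the first equation below, and exchanging the players gives the second:
\[
\tau_2-1=a_1\frac{1-\tau_1}{\tau_1},\qquad \tau_1-1=a_2\frac{1-\tau_2}{\tau_2}.
\]
If either $\tau_i$ equals one, both do. Otherwise, multiplying the equations gives $\tau_1\tau_2=a_1a_2$, and the first equation becomes
\[
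\tau_1(1-a_1)=a_1(a_2-1).
\]
Since $\tau_1>0$ and $a_1>0$, this contradicts $(a_1-1)(a_2-1)>0$. Thus $\tau_1=\tau_2=1$, and Step 4 gives $\tilde\theta=\theta$. \qed

\end{document}
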